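# Bounded Buffers Make the Regret of Elastic Stream Processing Nearly Independent of the Number of Operators

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

An autoscaler for a stream processing job must learn the capacities of $M$ operators while it runs them. Existing regret bounds for this task grow polynomially with $M$. We show that a constant-size buffer at each operator reduces this dependence to a logarithm.

We consider any known directed acyclic graph (DAG) with concave, nondecreasing throughput functions. Capacities are unknown, lie in a fixed positive range, and are observed with noise. The rates of $N$ sources vary arbitrarily in a fixed positive range and are seen before each decision. Unspent budget carries over. Our scheme, *Ballast*, has dynamic regret $\tilde O(T^{(N+2)/(N+4)})$ over $T$ slots and, with high probability, keeps every backlog below a constant. This holds for configuration menus of bounded size, and for calibrated Gaussian-process models with polylogarithmic information gain.

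For bounded menus we also determine the minimax regret up to logarithmic factors. It is $\min\{\sqrt{MT},\,T^{(N+2)/(N+4)},\,T/b\}$ for buffer sizes $b$ between a constant and order $\sqrt T$. Without buffers it is $\min\{\sqrt{MT},\,T\}$, even under constant load.

**Keywords:** elastic stream processing, resource allocation, dynamic regret, Gaussian-process bandits, bounded buffers

## 1 INTRODUCTION

A stream processing job is a DAG of operators, any one of which can throttle the whole job. An autoscaler divides a budget among them without knowing how much capacity a configuration buys. Liu, Xu and Lau [1] cast this as online learning and gave their scheme, *Dragster*, a sublinear regret bound. In their experiments, convergence slows as operators are added, although less for Dragster than for the rule-based Dhalion [2]. This raises a question that their analysis leaves open: how must the cost of learning grow with the size of the graph?

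Three difficulties stand in the way. First, a different operator can be the unexpected bottleneck in every slot, so the learning errors of all operators appear to add up. The bound in [1] grows at least linearly with $M$. Second, buffers can absorb errors, but long buffers mean long delays. The bound on unprocessed work in [1] grows like $\sqrt T$. Third, a change of load can expose operators that have never mattered before. The analysis in [1] assumes that the optimum has bounded variation and that all load can be served with slack.

We answer the question without either of these assumptions. Throughout, $\tilde O$ hides factors polylogarithmic in $M$, $T$ and the menu size, and $N$ is fixed.

- **Graph size need cost only a logarithm (Theorem 1).** For bounded menus, or calibrated Gaussian-process (GP) models with polylogarithmic information gain, Ballast has regret $\tilde O(T^{(N+2)/(N+4)})$ with constant backlog. This is $\tilde O(\sqrt T)$ under constant load and $\tilde O(T^{3/5})$ with one arbitrarily varying source. Under constant load, *every* slot $t$ is within $\tilde O(1/\sqrt t)$ of optimal.
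- **The rate is optimal on large graphs (Theorem 2(a)).** For bounded menus and buffer sizes from a constant up to order $\sqrt T$, the minimax regret is $\min\{\sqrt{MT},T^{(N+2)/(N+4)},T/b\}$ up to logarithmic factors.
- **Buffers are necessary (Theorem 2(b)).** Without them, the minimax regret is $\min\{\sqrt{MT},T\}$ up to logarithmic factors, even under constant load.

The results assume known concave throughput functions, capacities and loads in a fixed positive range, and a load that is seen before the decision. Ballast also carries unspent budget forward, and we bound its spending in any single slot. Section 4.2 compares this model with that of [1].

Section 2 discusses earlier work and Section 3 outlines the scheme. Sections 4 and 5 give the model, the algorithm and its analysis. Section 6 establishes the minimax rates, and Section 7 concludes.

## 2 RELATED WORK

Dhalion [2] scales operators by rules, and DS2 [3] by measured processing rates. ContTune [4] and Trident [5] fit GP models to operator capacities. Our DAG model and our notion of regret come from [1], which combines GP-UCB [6] with long-term constraints [7].

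Bayesian optimization of function networks [8] also uses observations of individual nodes. The regret bound of Xu et al. [9] is a sum over the unknown nodes. That of Kudva and Paulson [10] involves the sum of their information gains. Worst-case bounds for combinatorial semi-bandits [11] grow polynomially with the number of base arms. Work on learning in queueing networks, such as [12], measures queue length rather than throughput regret.

The closest result is due to Agrawal and Devanur [13]. They maximize a concave function of the average outcome over the *entire horizon*. If the function is Lipschitz in the $\ell_\infty$ norm, their bound is logarithmic in the dimension of the outcome. In our setting, such averaging corresponds to buffers that grow with $T$. We earn throughput slot by slot with constant buffers. To our knowledge, no earlier bound for this problem avoids a polynomial dependence on $M$.

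Ballast borrows three ideas. Running the average of a learner's proposals is the device behind Cutkosky's anytime online-to-batch conversion [14], which uses gradient feedback. Our rounding follows the linear-dependence method of Bárány and Grinberg [15]. Our grid of planners adapts Dudley's approximation of convex bodies [16]. The main new step is to show that running the average explores every operator fast enough at once.

## 3 SYSTEM OVERVIEW OF BALLAST

Ballast has three components.

**Planners.** Each planner repeatedly proposes the allocation that looks best under upper confidence bounds. It offers only the *average* of its proposals for execution.

**Mixer.** The mixer combines the planners' averages into a fractional plan that fits the current load.

**Pools.** Each operator has a small pool that turns fractional plans into one configuration per slot. Its buffer absorbs the rounding error.

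Averaging is what removes the dependence on $M$. Every proposal may overrate some operator, but each fixed operator is seriously overrated by only a small share of the proposals. Running the proposals costs the average of the worst operator's error. Running their average costs only the worst of the operators' average errors.

## 4 OPTIMIZATION FRAMEWORK

### 4.1 Modeling the Application

The DAG has $M$ operators, one sink, $N\ge0$ sources of varying rate, and any number of constant-rate sources. Fix $H\ge2$. The load in slot $t$ is a vector $\lambda_t\in\Lambda=[1,H]^N$. Each source sends known nonnegative multiples of its rate along its edges.

Operator $i$ has a menu $X_i$ of at most $K$ configurations. Configuration $x$ has a known price $c_i(x)\ge0$ and an unknown capacity $y_i(x)\in[1,H]$. Each operator and source may have its own unit, so $H$ bounds only ratios. Capacity need not be monotone or concave in the resources.

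If operator $i$ admits work up to level $z_i$ and receives the flows $\vec e_i$, it sends its successor $j$ the flow

$$e^i_j=\min\{\alpha_{i,j}z_i,\ h_{i,j}(\vec e_i)\}.\tag{1}$$

The weights $\alpha_{i,j}\ge0$ are known. So are the functions $h_{i,j}$, which are continuous, nonnegative, nondecreasing and concave.

Let $f(\lambda,z)$ be the flow into the sink, scaled so that $f\le1$ on $[0,H]^{N+M}$. By induction in topological order, $f$ is continuous, nonnegative, nondecreasing and jointly concave. Consequently,

$$f(w')\ \ge\ f(w)-\|(w-w')_+\|_\infty\qquad\text{for } w\in[1,H]^{N+M},\ w'\in[0,H]^{N+M}.\tag{2}$$

To see this, call the norm $\epsilon$ and assume $\epsilon<1$. Then $w'\ge(1-\epsilon)w$, so $f(w')\ge(1-\epsilon)f(w)+\epsilon f(0)\ge f(w)-\epsilon$. Inequality (2) holds for every topology and depth.

### 4.2 Resource Allocation with Buffers

In slot $t$ the policy sees $\lambda_t$. It chooses a configuration $x_i(t)$ and a level $z_i(t)\in[0,H]$ for each operator, and earns $f(\lambda_t,z_t)$. It then observes each $y_i(x_i(t))$ with independent standard Gaussian noise.

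Admitted work that exceeds capacity waits in a buffer. The backlog is

$$Q_i(t)=\big[Q_i(t-1)+z_i(t)-y_i(x_i(t))\big]_+,\qquad Q_i(0)=0.\tag{3}$$

Thus $Q_i$ never exceeds $b$ exactly when $\sum_{t\in I}(z_i(t)-y_i(x_i(t)))\le b$ for every interval $I$. Throughput is credited on admission. An operator that starts with $b$ units of finished output can emit the flows (1) on time and rebuild this stock as it clears its backlog. For $b=0$, throughput is at most $f(\lambda_t,y(x(t)))$, the quantity studied in [1].

The budget is $B$ per slot, and the cheapest joint configuration is affordable. As in [1], dynamic regret compares with the best configuration for each slot:

$$\mathrm{Reg}_T=\sum_{t=1}^T\big(f_t^*-f(\lambda_t,z_t)\big),\qquad f_t^*=\max\Big\{f(\lambda_t,y(x)):\sum_ic_i(x_i)\le B\Big\}.\tag{4}$$

Apart from the range $[1,H]$, this model differs from [1] in three ways.

1. The policy sets admission levels, and backlog is controlled on every interval.
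2. The budget is a single monetary one, and money left unspent may be used later.
3. The load is seen before the decision, as when slot $t$ processes the tuples that arrived during slot $t-1$. Remark 1 covers a load that is seen one slot late.

## 5 ALGORITHM DESIGN UNDER BALLAST

### 5.1 Algorithm Design

Each operator has a GP model with prior variance at most one. Let $\mu_{i,t}$ and $\sigma^2_{i,t}$ be its posterior mean and variance before slot $t$. Let $y^\pm_{i,t}$ be $\mu_{i,t}\pm\beta\sigma_{i,t}$, clipped to $[1,H]$.

A *plan* $p=(p_i)_i$ consists of a probability distribution on each menu, with $\sum_i\langle p_i,c_i\rangle\le B$. Write $\langle p,y\rangle$ for the vector $(\langle p_i,y_i\rangle)_i$. The algorithm has integer parameters $m\ge1$ and $L\ge3$.

**Planners.** Divide $[0,H+1]^N$ into $m^N$ equal cubes and place a planner at each center $u$. For $N=0$ there is a single planner. A proposal made by $u$ in slot $t$ is a maximizer $(\lambda,q)$ of

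$$f(\lambda,\langle q,y_t^+\rangle)-\tfrac12\|\lambda-u\|_2^2\tag{5}$$

over loads $\lambda\in\Lambda$ and plans $q$. Its *value* is $v=f(\lambda,\langle q,y^+_t\rangle)$. Let $\bar\lambda_u,\bar q_u,\bar v_u$ be the averages over all proposals that $u$ has made so far.

**Mixer.** In slot $t$, choose a probability vector $a_t$ over the planners that maximizes

$$\sum_ua_u\bar v_u-\Big\|\sum_ua_u\bar\lambda_u-\lambda_t\Big\|_\infty,\tag{6}$$

and set

$$p_t=\sum_ua_{t,u}\bar q_u,\qquad z_t=\langle p_t,y_t^-\rangle.\tag{7}$$

Both (5) and (6) are convex programs. Planner $u$ has the clock $W_u(t)=\sum_{\tau<t}a_{\tau,u}$. In slot $t$ it holds $n_u(t)=1+\lfloor W_u(t)\rfloor$ proposals.

**Pools.** The pool of operator $i$ is a nonnegative measure on pairs (configuration, tag). It starts with mass $L$ on a cheapest configuration with tag $1$. Each slot has three steps.

1. For each $x\in X_i$, add mass $p_{t,i}(x)$ at $(x,y^-_{i,t}(x))$.
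2. Replace the pool by a measure on at most four of its atoms, preserving the total mass and the integrals of price, tag and $\sigma_{i,t}^2$. Carathéodory's theorem for cones in $\mathbb R^4$ allows this.
3. Call an atom *eligible* if its mass is at least one. Since the pool has mass $L+1\ge4$, one exists. Select an eligible atom, deploy its configuration, and remove one unit of its mass.

To make the selection, start from the cheapest eligible atom in every pool. While the total price is below $B$ and some operator has not been moved, move one more operator to its most expensive eligible atom.

> **Algorithm 1: Ballast**
>
> 1. Create the planners and initialize the pools.
> 2. **For** $t=1,\dots,T$:
>    - Each planner with fewer than $n_u(t)$ proposals makes one by (5).
>    - Read $\lambda_t$ and compute $a_t,p_t,z_t$ by (6) and (7).
>    - Pass $p_t$ to the pools and deploy the selected configurations at levels $z_t$.
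>    - Observe the capacities and update the posteriors.

### 5.2 Performance Analysis

**Assumption 1 (calibration).** $|y_i(x)-\mu_{i,t}(x)|\le\beta\sigma_{i,t}(x)$ for all $i$, $x$ and $t\le T$.

**Assumption 2 (information).** $\Gamma\ge1$, and $\sum_{t\le T}\sigma_{i,t}^2(x_i(t))\le\Gamma$ for every operator and every sequence of configurations.

Assumption 1 is an event. In each of the following cases it has probability at least $1-1/T$, by Gaussian tails and a union bound.

- *GP capacities, as in [1].* Take $\beta=\sqrt{2\ln(2MKT^2)}$ and $\Gamma=\max\{1,4\gamma_T\}$, where $\gamma_T$ is the maximum information gain. For the squared exponential kernel in dimension $d$, $\gamma_T=O((\log T)^{d+1})$ [6]. The theorem then applies on the event that the sampled capacities also lie in $[1,H]$.
- *Arbitrary capacities in $[1,H]$.* Use prior mean zero and the identity kernel. After $n$ observations of a configuration, $\mu$ is their sum divided by $n+1$, and $\sigma^2=1/(n+1)$. Take $\beta=H+\sqrt{2\ln(2MKT^2)}$ and $\Gamma=K\ln(eT)$.

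Let $c_{\max}$ be the largest single price, and let $C=\sum_i\max_xc_i(x)$.

**Theorem 1.** *For every DAG as in Section 4 and every load sequence in $\Lambda$, Ballast satisfies (a). Under Assumptions 1 and 2 it also satisfies (b) and (c).*

*(a) It spends at most $Bt$ in the first $t$ slots, for every $t$. In any single slot it spends at most $B+\max\{c_{\max},(4B+3C)/(L-2)\}$.*

*(b) $Q_i(t)\le L(H-1)$ for all $i$ and $t$.*

*(c) Its regret satisfies*

$$\mathrm{Reg}_T\le\frac{N(H+1)^2}{8m^2}\,T+68\,\beta\Gamma\sqrt{L\,m^N\,T\ln(eT)}.\tag{8}$$

*If $N=0$, then $f_t^*-f(\lambda_t,z_t)\le24\beta\Gamma\sqrt{L\ln(eT)/t}$ in every slot.*

With $L=3$ and $m=\lceil T^{1/(N+4)}\rceil$, the regret is $O(\beta\Gamma\sqrt{\ln(eT)}\;T^{(N+2)/(N+4)})$. The hidden constant depends only on $N$ and $H$. The number of operators enters only through $\beta$.

*Proof.* Under Assumption 1 we have $y^-_t\le y\le y^+_t$, and both gaps are at most $2\beta\sigma_t$. When one operator is fixed, we drop its index and write $g_t=\sigma_t^2(x(t))\in[0,1]$.

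If $k_t$ is the posterior covariance, an observation lowers $\sigma_t^2(x)$ by $k_t(x,x(t))^2/(1+g_t)$. By Cauchy–Schwarz this is at most $\sigma_t^2(x)g_t/(1+g_t)$. Hence, pointwise,

$$e^{-g_t}\sigma_t^2\le\sigma_{t+1}^2\le\sigma_t^2,\qquad\sigma_t^2-\sigma_{t+1}^2\le g_t.\tag{9}$$

**First, we bound spending.** Between slots each pool has mass $L$, so its price integral is at least its initial value. Pool reduction preserves this integral. Cumulative spending is therefore at most the cumulative price of the plans, which is at most $Bt$.

Let $P$ be the sum of the pools' price integrals just before selection. Each pool has at most three ineligible atoms, of total mass below $3$. So the cheapest selection costs at most $P/(L-2)$, and the most expensive costs at least $(P-3C)/(L+1)$.

Initially $P\le(L+1)B$, and each new plan adds at most $B$. If $P\ge(L+1)B+3C$, the selection rule spends at least $B$, so $P$ does not rise in the next slot. Hence $P\le(L+2)B+3C$ always. The rule spends at most $\max\{P/(L-2),B+c_{\max}\}$, which proves (a).

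**Second, we bound backlog and planned variance.** Fix an operator. Let $Z_t\in[L,LH]$ be the integral of the tag over its pool at the start of slot $t$. Every tag is a lower bound on the capacity of its configuration, so

$$z(t)-y(x(t))\le Z_{t+1}-Z_t.$$

Summing over any interval proves (b).

Let $S_t\in[0,L]$ be the integral of $\sigma_t^2$ over the pool at the start of slot $t$. At the end of that slot, the integral of the same function is $S_t+\langle p_t,\sigma_t^2\rangle-g_t$. By (9), replacing $\sigma_t^2$ with $\sigma_{t+1}^2$ lowers it by at most $Lg_t$. Thus $\langle p_t,\sigma_t^2\rangle\le S_{t+1}-S_t+(L+1)g_t$, and

$$\sum_{t\le T}\langle p_t,\sigma_t^2\rangle\le L+(L+1)\Gamma\le3L\Gamma.\tag{10}$$

**Third, we show that running averages explore enough.** Fix an operator, a planner $u$ and a slot $t$, and put $n=n_u(t)\le T$. Let $q^1,\dots,q^n$ be this operator's components of the planner's proposals, made in slots $t_1<\dots<t_n\le t$. We claim that

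$$\frac1n\sum_{j=1}^n\langle q^j,\sigma_{t_j}\rangle\le6\Gamma\sqrt{\frac{L\ln(eT)}n}.\tag{11}$$

Group the indices $j$ by the integer part of $\sum_{\tau<t_j}g_\tau$. The groups are intervals, and there are at most $\Gamma+1\le2\Gamma$ of them. Let $d_j$ be the number of indices after $j$ in its group. The slots $t_j\le\tau<t_{j+d_j}$ have three properties.

- By (9), $\sigma_\tau^2\ge\sigma_{t_j}^2/e$.
- The planner's average gives $q^j$ weight $1/n_u(\tau)\ge1/n$.
- The weights $a_{\tau,u}$ sum to at least $d_j-1$, because $W_u(t_l)\in[l-1,l)$ for every $l$.

All terms in the expansion (7) of $p_\tau$ are nonnegative. These properties and (10) therefore give

$$\sum_{j=1}^n(d_j-1)_+\langle q^j,\sigma_{t_j}^2\rangle\le en\sum_{\tau\le T}\langle p_\tau,\sigma_\tau^2\rangle\le3enL\Gamma.$$

Within a group the $d_j$ are distinct, so $\sum_{j:d_j\ge2}1/(d_j-1)\le2\Gamma\ln(eT)$. By Jensen and Cauchy–Schwarz,

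$$\sum_{j:d_j\ge2}\langle q^j,\sigma_{t_j}\rangle\le\sqrt{3enL\Gamma\cdot2\Gamma\ln(eT)}.$$

At most $\min\{n,4\Gamma\}\le2\sqrt{n\Gamma}$ indices remain, and each contributes at most one. Since $\sqrt{6e}+2/\sqrt3<6$, claim (11) follows.

**Fourth, we bound each planner's error.** Now let $q^j$ denote the entire $j$th proposed plan, and put $\hat z=\frac1n\sum_j\langle q^j,y^+_{t_j}\rangle$. Concavity gives $\bar v_u\le f(\bar\lambda_u,\hat z)$. Also,

$$y^+_{t_j}-y^-_t\le2\beta\sigma_{t_j}+2\beta\sigma_t\le4\beta\sigma_{t_j}.$$

Bound (11) holds for every operator, so it controls every coordinate of $\hat z-\langle\bar q_u,y_t^-\rangle$. By (2),

$$f(\bar\lambda_u,\langle\bar q_u,y_t^-\rangle)\ge\bar v_u-24\beta\Gamma\sqrt{L\ln(eT)/n_u(t)}.\tag{12}$$

No sum over operators has been taken.

**Fifth, we show that the planners cover every load.** Let $V(\lambda)$ be the maximum of $f(\lambda,\langle p,y\rangle)$ over plans $p$, so that $V(\lambda_t)\ge f_t^*$. Put $\rho=N(H+1)^2/(8m^2)$. We claim that the maximum in (6) is at least $V(\lambda_t)-\rho$. For $N=0$ this follows from $y^+\ge y$.

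For $N\ge1$, the minimax theorem shows that the maximum equals

$$\min_{\|\pi\|_1\le1}\ \max_u\ \big[\bar v_u-\pi\cdot(\bar\lambda_u-\lambda_t)\big].$$

Fix $\pi$, and let $\lambda^\pi$ maximize $V(\lambda)-\pi\cdot\lambda$ over $\Lambda$. The point $\lambda^\pi-\pi$ lies in $[0,H+1]^N$. So there is a planner $u=\lambda^\pi-\pi+\xi$ with $\frac12\|\xi\|_2^2\le\rho$.

Since $y^+\ge y$, every proposal of $u$ attains at least $V(\lambda^\pi)-\frac12\|\lambda^\pi-u\|_2^2$ in (5). Average over the proposals, use convexity of the squared norm, and write $w=\bar\lambda_u-\lambda^\pi$. This yields

$$\begin{aligned}\bar v_u-V(\lambda^\pi)&\ge\tfrac12\|\bar\lambda_u-u\|_2^2-\tfrac12\|\lambda^\pi-u\|_2^2\\&=(\pi-\xi)\cdot w+\tfrac12\|w\|_2^2\ \ge\ \pi\cdot w-\rho.\end{aligned}$$

It follows that

$$\bar v_u-\pi\cdot(\bar\lambda_u-\lambda_t)\ge V(\lambda^\pi)-\pi\cdot(\lambda^\pi-\lambda_t)-\rho\ge V(\lambda_t)-\rho,$$

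which proves the claim.

**Finally, we sum over slots.** By (2) and concavity,

$$f(\lambda_t,z_t)\ge\sum_ua_{t,u}f(\bar\lambda_u,\langle\bar q_u,y_t^-\rangle)-\Big\|\sum_ua_{t,u}\bar\lambda_u-\lambda_t\Big\|_\infty.$$

Together with (12) and the fifth step, this gives

$$f_t^*-f(\lambda_t,z_t)\le\rho+24\beta\Gamma\sqrt{L\ln(eT)}\sum_u\frac{a_{t,u}}{\sqrt{n_u(t)}}.\tag{13}$$

For $N=0$ we have $\rho=0$ and $n_u(t)=t$, which is the per-slot statement. In general, $W_u(t+1)\le2n_u(t)$, so

$$\frac{a_{t,u}}{\sqrt{n_u(t)}}\le2\sqrt2\Big(\sqrt{W_u(t+1)}-\sqrt{W_u(t)}\Big).$$

The final clocks sum to $T$. By Cauchy–Schwarz, the sum of the left side over $t$ and $u$ is at most $2\sqrt{2m^NT}$. As $48\sqrt2<68$, this proves (8). ∎

**Remark 1.** If the load is seen one slot late, run Ballast on $\lambda_{t-1}$, with any $\lambda_0\in\Lambda$. By (2), this adds at most $2\sum_t\|\lambda_t-\lambda_{t-1}\|_\infty$ to the regret.

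**Remark 2.** Recurring loads remove the dependence on $N$. Suppose only $S$ distinct loads occur. Give each its own planner when it first appears, freeze that planner's $\lambda$ in (5), and put all weight on the planner for the current load. Then $\bar v_u\ge V(\lambda_t)$ replaces the fifth step, and the regret is at most $68\beta\Gamma\sqrt{LST\ln(eT)}$.

## 6 WORST-CASE EVALUATION

### 6.1 Setup and Minimax Rates

Fix $N\ge0$, $K\ge3$ and $H\ge2$, and allow arbitrary capacities in $[1,H]$. Call a policy *$b$-admissible* if, for all capacities and loads, it meets two conditions:

- it always spends at most $BT$ in total;
- with probability at least $1-1/T$, all its backlogs stay at most $b$.

For a given application, meaning its DAG, throughput functions, menus, prices and budget, take the smallest worst-case expected regret of such a policy. Let $R^*(T,M,b)$ be the supremum of this quantity over applications with at most $M$ operators.

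**Theorem 2.** *There are constants $c_0,C_0>0$, depending only on $N,K,H$, such that the following hold for all $M\ge16$ and $T\ge2$.*

*(a) Let $3H\le b\le c_0\sqrt T$ and $R=\min\{\sqrt{MT},\,T^{(N+2)/(N+4)},\,T/b\}$. Then*

$$c_0R-2\le R^*(T,M,b)\le C_0R\ln^2(MT).$$

*(b) Let $R_0=\min\{\sqrt{MT},\,T\}$. Then*

$$c_0R_0/\ln M-2\le R^*(T,M,0)\le C_0R_0\ln(MT).$$

*The lower bound in (b) uses a constant load.*

The upper bound in (b) comes from a policy that respects the budget in every slot. So (b) also holds under the per-slot budget of [1]. The next three subsections prove the theorem.

### 6.2 Upper Bounds

Use the identity kernel. Failure of Assumption 1 adds at most one to the expected regret. Theorem 1 with $L=3$ gives the term $T^{(N+2)/(N+4)}$, and the bound $T$ is trivial.

The other two terms come from standard optimism. Let $x(t)$ maximize $f(\lambda_t,y_t^+(x))$ over configurations of total price at most $B$. The maximum is at least $f_t^*$.

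- Setting $z_t=y_t^-(x(t))$ creates no backlog. By (2) and Cauchy–Schwarz, the regret is at most $2\beta\sum_t\max_i\sigma_{i,t}(x_i(t))\le2\beta\sqrt{M\Gamma T}$.
- Setting $z_t=(y_t^+(x(t))-\eta)_+$ with $\eta=\beta^2\Gamma/b$ gives regret at most $\eta T$, by (2). Since $2\beta\sigma-\eta\le\beta^2\sigma^2/\eta$, every backlog is at most $\beta^2\Gamma/\eta=b$.

Substituting $\beta$ and $\Gamma$ proves both upper bounds.

### 6.3 Lower Bound under Workload Changes

Both lower bounds use two standard facts [17]. First, suppose two instances differ by $\Delta$ in the capacities of some configurations and agree elsewhere. The KL divergence between the laws of the history is $\Delta^2/2$ times the expected number of observations of those configurations. Second, total variation distance is at most $\sqrt{\mathrm{KL}/2}$.

We derive each regret inequality on the event that the backlog bound holds. Its complement has probability at most $1/T$ and lowers the resulting bound on expected regret by at most $2$.

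Auxiliary operators in the constructions have one free configuration, and their capacity does not bind at level $1$. Operators with nontrivial menus are fed by ample constant sources.

**Parameters.** Put $\kappa=1/(64(N+1))$, take $c_0\le\kappa/64$, and set

$$\Delta=\kappa R/T,\qquad k=\lceil\Delta^2T\rceil.$$

Then $R\ge\sqrt T$, $\Delta\le\kappa$ and $k\le T$. We need three further facts:

$$2k+1\le M,\qquad kb\le\Delta T/16,\qquad\Delta\le k^{-2/N}/(16N)\ \text{ if }k\ge2.\tag{14}$$

If $k=1$, they follow from $M\ge16$ and $b\le c_0R$. If $k\ge2$, then $N\ge1$ and $k\le2\Delta^2T$. The three facts then follow, in order, from $R\le\sqrt{MT}$, $R\le T/b$ and $R\le T^{(N+2)/(N+4)}$. For the last one,

$$\Delta k^{2/N}\le4\Delta^{(N+4)/N}T^{2/N}\le4\kappa.$$

**Instance.** There are $k$ *probe* operators with menu $\{0,+,-\}$, prices $0,1,1$ and budget $B=1$. Draw independent uniform signs $\theta_j$. Probe $j$ has capacity $1+\Delta$ in configuration $\theta_j$, and capacity $1$ otherwise.

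Choose grid points $w_1,\dots,w_k\in[1,2]^N$ at pairwise distance at least $k^{-1/N}/2$. Define

$$\phi(\lambda)=\frac1{4N}\sum_{r=1}^N(4\lambda_r-\lambda_r^2),\qquad\ell_j(\lambda)=\phi(\lambda)+\frac{\|\lambda-w_j\|_2^2}{4N}.$$

Each $\ell_j$ is affine with nonnegative coefficients, so it is a weighted sum of source streams. For $N=0$, put $\phi=\ell_1=0$.

An auxiliary operator adds $\ell_j(\lambda)$ to the output of probe $j$, and a final join takes the minimum. This uses $2k+1$ operators, and

$$f(\lambda,z)\le\min\Big\{1,\ \tfrac14\min_j\big(z_j+\ell_j(\lambda)\big)\Big\},$$

with equality when the auxiliary levels are at least $1$. Divide the horizon into $k$ phases, each of length at least $T/(2k)$. The load in phase $j$ is $w_j$.

**Regret.** By (14), $\ell_{j'}(w_j)\ge\phi(w_j)+\Delta$ for $j'\ne j$. Upgrading only probe $j$ to $\theta_j$ therefore earns $(1+\Delta+\phi(w_j))/4$ in each slot of phase $j$. The policy earns at most $(z_j(t)+\phi(w_j))/4$.

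Let $E$ count the slots in which the probe of the current phase is not in its better configuration. Applying the backlog bound to each phase gives

$$\mathrm{Reg}_T\ge(\Delta E-kb)/4.$$

Let $n_j$ be the number of slots in which probe $j$ is upgraded. The budget forces $\sum_jn_j\le T$. Let $\delta_j$ be the total variation distance caused by flipping $\theta_j$, averaged over $\theta$. Then $\delta_j\le\frac\Delta2\sqrt{\mathbb En_j}$, so

$$\frac1k\sum_j\delta_j\le\frac\Delta2\sqrt{T/k}\le\frac12.$$

Each slot of phase $j$ is counted by $E$ with probability at least $(1-\delta_j)/2$. Hence $\mathbb EE\ge T/8$. By (14), the expected regret is at least $\Delta T/64-2=\kappa R/64-2$, which proves (a).

For $N=1$ the loads can be taken in increasing order, with total variation at most one. Bounded variation of the load therefore does not restore the rate $\sqrt T$ on large graphs.

### 6.4 Lower Bound without Buffers

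**Instance.** Choose $k=2^n$ with $4k\le M<8k$, so that $n\ge2$. Set

$$\Delta=\min\Big\{\frac1{2n+2},\ \sqrt{\frac k{36nT}}\Big\},\qquad B=n+\frac18.$$

There are $n$ pairs of *helpers* $(l,0),(l,1)$. A helper is either low, with capacity $1$ and price $0$, or high, with capacity $2$ and price $1$.

There is one probe for each $j\in\{0,1\}^n$. It has capacity $1$ at price $0$, and an upgrade at price $1/8$. The upgrade raises capacity to $1+\Delta$ for one uniformly random probe $j^*$ and has no effect on the others.

Using $k+n$ weighted unions and one join, build a DAG whose throughput satisfies

$$4f\le\min\Big\{2+\Delta,\ \ \min_j\Big(z_j+\frac1n\sum_lz_{(l,1-j_l)}\Big),\ \ \frac34\min_l\big(z_{(l,0)}+z_{(l,1)}\big)\Big\},$$

with equality when the auxiliary levels are at least $1$. It has $2k+3n+1\le M$ operators and does not depend on the varying sources.

Say that a slot has *pattern* $j$ if exactly the helpers $(l,j_l)$ are high. Since $\Delta\le\min\{1/n,1/4\}$, pattern $j^*$ with its probe upgraded is affordable and attains $4f=2+\Delta$.

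**Regret.** Without buffers, levels cannot exceed capacities. No slot has negative regret, and every slot is of one of three kinds.

- Some pair has no high helper. Then $4f\le3/2$. Let $T_1$ count these slots.
- Every pair has a high helper, and some pair has two. Let $T_2$ count these slots.
- The slot has a pattern $j$. If $j\ne j^*$, then $4f\le2$. Let $G_j$ count the slots with pattern $j$.

The budget gives $n(T-T_1)+T_2\le(n+\frac18)T$, so $T_2\le T/8+nT_1$. Using $(n+1)\Delta\le1/2$, we obtain

$$4\,\mathrm{Reg}_T\ge\Delta(T-T_1-T_2-G_{j^*})+T_1/2\ge\Delta(7T/8-G_{j^*}).$$

Compare with the instance in which no upgrade helps. The budget permits at most $9nT$ probe upgrades in total, and $\sum_jG_j\le T$. The divergence bound, averaged over $j^*$, yields

$$\mathbb EG_{j^*}\le\frac Tk+T\cdot\frac\Delta2\sqrt{\frac{9nT}k}\le\frac T2.$$

The expected regret is thus at least $3\Delta T/32-2$. Since $k>M/8$ and $n\le\log_2M$, this proves (b) and completes the proof of Theorem 2. ∎

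## 7 CONCLUSION

In the model of Section 4, buffers determine how the cost of learning scales with the graph. Without them, the minimax regret grows like $\sqrt M$ until it becomes linear in $T$. With constant buffers, Ballast reduces the dependence on $M$ to a logarithm. For bounded menus, the optimal exponent of $T$ on large graphs is then set by the number of varying sources.

Three questions remain open. We have not determined the optimal dependence on menu size or information gain. Ballast may reconfigure in every slot, and the analysis does not charge for the resulting downtime. Finally, we do not know whether concave capacities allow $\tilde O(\sqrt T)$ regret under constant load with no buffers at all.
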